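# "It Depends on How You Come Across." Can Your Model Undo That? A Classification of Correctable Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favier and Calders showed that common fairness assumptions force bias to be monotonic within each sensitive group. They asked what to do when it is not, and whether fairness should then depend on how predictable the sensitive attribute is. We answer by determining which continuous families of biases can be undone, by any algorithm, when the groups are equal in the fair world. For three or more groups, any number of labels, and any family that includes ordinary reweighting of the groups, there are only two possibilities. Either two worlds produce the same data and have unbiased decisions that disagree on every individual, or maximizing one fixed utility under attribute-blind demographic parity recovers the unbiased decision exactly. The second case occurs if and only if the unknown part of the bias is linear in the posterior probabilities of the groups. We also classify the case of two groups, where more biases can be undone. Under a natural non-monotonic bias, group-wise thresholds can be wrong on almost everyone, while a blind learner converges at the usual VC rate.

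## 1 Introduction

If training labels are biased, a model should be judged by the decisions that unbiased labels would have supported. Those labels are never observed, so every fairness method rests on a belief about how the bias was produced.

Favier and Calders [6] examined five such beliefs and showed that each imposes monotonicity within every sensitive group. In that case group-wise thresholds suffice. They also explain why monotonicity is doubtful: a recruiter who favors men will favor most those men whose gender is easiest to read from their CV. Their paper ends with two open matters. One is how to treat non-monotonic bias. The other is whether the predictability of the sensitive attribute should be the basis for doing so.

Behind both lies a question that does not depend on any particular method: *which biases can be undone at all?* We answer it for populations whose groups have the same distribution of fair probabilities. The bias may depend continuously on the posterior $s(x)$ of the group given the record $x$, and on arbitrary further features. The algorithm may use the sensitive attribute, unlimited data and unlimited computation.

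Our main result, Theorem 1, concerns three or more groups and any number of labels. It applies to every family of biases that allows each group's labels to be reweighted when the group is evident. For such a family, the following are equivalent:

- some algorithm undoes it;
- maximizing a fixed utility under demographic parity, without the sensitive attribute as an input, undoes it;
- on a fixed scale, its unknown part is a linear function of $s(x)$.

When these conditions fail, every algorithm is wrong on at least half of some population. Theorem 2 gives the exact criterion for binary labels with no reweighting hypothesis, and Theorem 3 settles the remaining case of two groups and three or more labels. Theorem 4 is a finite-sample guarantee that tolerates violations of the assumptions.

## 2 Related Work

We use the fair world framework of [6,7], together with the "we're all equal" worldview of Friedler et al. [8].

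Blum and Stangl [1] proved that fairness constraints can recover the Bayes classifier from biased data, and Sharma and Deshpande [16] extended their result. As observed in [16], the biases in this line of work preserve the order within each group. Jiang and Nachum [11] postulate an exponential tilt of the fair probabilities and show how to remove it. Maity et al. [13] give necessary and sufficient conditions for constrained risk minimization to overcome a subpopulation shift. These works start from a given kind of bias and a given method, whereas we quantify over both.

Measured on the observed labels, group-wise thresholds are optimal under demographic parity [4,14]. The optimal blind classifier instead uses a threshold that varies with $s(x)$ [5,14]. Lipton et al. [12] criticize blind methods because they are suboptimal and reorder people within groups, and Goethals et al. [10] measure such reordering in practice.

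The easy direction of our main theorem, from linearity to recovery, is Lagrangian duality. For binary labels it is the duality of linear quantile regression with $s(x)$ as regressor; see Carlier et al. [2], especially their Proposition 4.6. Our contribution is the converse. The group plays the role of an instrument, as in Chernozhukov and Hansen [3], who give sufficient conditions for identification on a given distribution.

Two of our steps have relatives in economic theory. Gilboa and Schmeidler [9] derive linear representations from convex preference regions. They use a diversity axiom that fails here, so Lemma 5 needs a different proof. Lemma 7 uses the passage from monotone choice to quasi-linear utility that is familiar from Rochet [15].

## 3 Notation and Problem Setting

There are $n\ge2$ labels and $k\ge2$ groups. We write $\Delta^m$ for the probability simplex in $\mathbb R^m$, $e_a$ for the unit vectors and $\mathbf 1$ for the all-ones vector. "Open" is relative to the simplex, and "interior" is relative to its affine hull.

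A *population* is a random pair $(x,A)$. The record $x$ is what the labeller sees, and $A\in[k]$ is the sensitive group, with $\pi_a=\Pr(A=a)>0$. The *predictability* of the group is
$$s(x)=\big(\Pr(A=a\mid x)\big)_{a\in[k]}\in\Delta^k .$$
Bias may also depend on known features $w(x)$ in a fixed connected separable metric space $W$, for instance $\mathbb R^m$. We call $c=(s,w)\in C=\Delta^k\times W$ the *context*.

Each record has a fair label distribution $p_f(x)\in\Delta^n$ and an unfair one $p_u(x)\in\Delta^n$. Given $(x,A)$, the observed label $Y$ has distribution $p_u(x)$. The *data* are the law of $(x,A,Y)$ and the function $w$. They determine $p_u$ and $s$.

**Definition 1 (Bias Model).** A *biasing process* is a continuous map $\beta:\Delta^n\times C\to\Delta^n$ such that every $\beta(\cdot,c)$ is a bijection and $\beta_i(t,c)=0\iff t_i=0$. A *bias model* $\mathcal B$ is a nonempty set of biasing processes. A *world* of $\mathcal B$ consists of a population, fair probabilities $p_f$ and some $\beta\in\mathcal B$ such that
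$$p_u(x)=\beta\big(p_f(x),c(x)\big)\qquad\text{and}\qquad p_f(x)\text{ is independent of }A .$$

Preservation of zeros also appears in the two characterizations of [6]. Since $\Delta^n$ is compact, the inverse $\beta^{-1}(q,c)$ is jointly continuous. The independence condition is equivalent to $\mathbb E[s\mid p_f]=\pi$.

A *decision* is a possibly randomized label $D$ computed from $(x,A)$. It is *blind* if it is computed from $x$ alone.

For weights $\omega\in(0,\infty)^n$, the decision $d(x)=\arg\max_i p_{f,i}(x)/\omega_i$ is Pareto optimal in the fair world [18], and so it is unbiased in the sense of [6]. We call $d$ a *target* if the maximizer is almost surely unique. Its *rates* are $r_i=\Pr(d=i)$. Every target is blind and satisfies $\Pr(d=i\mid A=a)=r_i$. The learner is told the rates, for example the share of applicants to hire, and must find the target.

When $n=2$, label 1 is the positive label, and we identify a distribution with its first coordinate.

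**Example 1.** A recruiter guesses each candidate's gender by sampling from $s(x)$, and then applies an increasing bias $\beta_{\rm m}$ or $\beta_{\rm f}$. Fix $0<\eta\le1/2$ and let
$$\beta_{\rm m}(0.4)=0.7,\quad \beta_{\rm m}(0.6)=0.7+\eta/4,\quad \beta_{\rm f}(0.4)=0.2,\quad \beta_{\rm f}(0.6)=0.2+\eta/4 .$$

| CV | share | $\Pr(\text{man}\mid x)$ | $p_f$ | $p_u$ |
|---|---|---|---|---|
| strong, neutral style | $1/2$ | $1/2$ | $0.6$ | $0.45+\eta/4$ |
| weak, masculine style | $1/(2+4\eta)$ | $1/2+\eta$ | $0.4$ | $0.45+\eta/2$ |
| weak, feminine style | $\eta/(1+2\eta)$ | $0$ | $0.4$ | $0.2$ |

Half of each gender is strong, and the target with rate $1/2$ hires the strong candidates. Now hire the top half of each gender according to $p_u$, breaking ties at random. This hires every weak man and no strong man. It agrees with the target on a fraction $2\eta/(1+2\eta)$ of the population, which tends to zero with $\eta$. By Corollary 2 below, the most accurate *blind* decision that hires half of each gender is exactly the target.

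We need a way to express targets through observed quantities. A *rule* is a pair $R=(\beta,\omega)$ with $\beta\in\mathcal B$, acting by
$$R(q,c)=\arg\max_i\ \beta^{-1}(q,c)_i/\omega_i\ \subseteq[n].$$
Fix labels $i\ne j$. The *$ij$-edge* consists of the distributions $t$ with support $\{i,j\}$, and we parametrize it by the log-odds $\log(t_i/t_j)$. If $t$ has log-odds $\tau$, let $\Psi^{ij}_\beta(\tau,c)$ be the log-odds of $\beta(t,c)$. This function is continuous, and it is an increasing bijection of $\mathbb R$ in $\tau$. The *$ij$-profile* of $R$ is
$$\theta^{ij}_R(c)=\Psi^{ij}_\beta\big(\log(\omega_i/\omega_j),c\big).$$
On the $ij$-edge, $R$ chooses $i$ above this threshold and $j$ below it. Note that $\theta_R^{ji}=-\theta_R^{ij}$.

For a profile $\theta=\Psi^{ij}_\beta(\tau,\cdot)$, we write $\theta[\varepsilon]=\Psi^{ij}_\beta(\tau+\varepsilon,\cdot)$. This is again a profile, and at every context it is continuous and strictly increasing in $\varepsilon$.

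## 4 The Correctability Assumptions

We now list several things one might believe about a bias model. The first three concern what can be achieved.

**Definition 2 (Bias Can Be Undone).** $\mathcal B$ is *correctable* if, in any two worlds with the same data, targets with the same rates agree almost surely.

Equivalently, some method maps the data and the rates to the target in every world. Nothing else is required of the method.

**Definition 3 (No Mirror Worlds).** Two worlds are *mirror worlds* if they have the same data, on finitely many records, and have targets with the same rates that differ on every record.

Excluding mirror worlds looks much weaker than correctability. Any method behaves identically in two mirror worlds, so in one of them it errs with probability at least $1/2$.

**Definition 4 (The Pipeline Works).** There is a Borel utility $u:\Delta^n\times C\to[-\infty,\infty)^n$ such that, in every world, every target $d$ with rates $r$ is the unique solution of
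$$\text{maximize }\ \mathbb E\big[u_D(p_u(x),c(x))\big]\quad\text{over blind }D\text{ with }\Pr(D=i\mid A=a)=r_i\text{ for all }i,a .$$
To avoid integrability conditions, this means that $\mathbb E[u_D-u_d]<0$ for every feasible $D$ that is not almost surely equal to $d$.

The next two assumptions concern the shape of the bias.

**Definition 5 (Flat Crossing).** For all $i\neq j$ and all $ij$-profiles $\theta,\theta'$, there is $\ell\in\mathbb R^k$ such that, for all $c=(s,w)$,
$$\theta(c)>\theta'(c)\Rightarrow \ell\cdot s>0,\qquad \theta(c)<\theta'(c)\Rightarrow \ell\cdot s<0. \tag{1}$$

**Definition 6 (Pay as You Are Perceived).** Let $h:\Delta^k\to\Delta^k$ be continuous. $\mathcal B$ is *priced by $h$* if there is a Borel utility $u$, with $u_i(q,c)$ finite exactly when $q_i>0$, such that every rule $R$ has vectors $\Lambda_1(R),\dots,\Lambda_n(R)\in\mathbb R^k$ with
$$R(q,c)=\arg\max_i\ \big(u_i(q,c)-\Lambda_i(R)\cdot h(s)\big)\quad\text{for all }(q,c).$$
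If $h(s)=s$, we say that $\mathcal B$ is *priced by predictability*.

The utility is the same for the whole model. Everything unknown about the bias is contained in the price $\Lambda_i(R)\cdot h(s)$, which does not involve $w$.

Our last assumption says that the model includes the simplest monotonic biases.

**Definition 7 (Any Group Can Be Hurt).** $\mathcal B$ is *rich* if for every $\lambda\in\mathbb R^{n\times k}$ it contains a process with $\beta_i(t,e_a,w)\propto e^{\lambda_{ia}}t_i$ for all $t,a,w$.

Richness concerns only records whose group is evident. It does not restrict how the other records are treated.

## 5 Consequences of the Correctability Assumptions

### 5.1 Preliminary Results

We begin with two constructions of mirror worlds.

**Lemma 1 (No Mirror Worlds ⇒ No Cycles).** *Suppose there are no mirror worlds. Then there are no rules $R,R'$, context $c$, distinct labels $i_1,\dots,i_m$ with $m\ge2$, and points $q_1,\dots,q_m$ such that $R(q_l,c)=\{i_l\}$ and $R'(q_l,c)=\{i_{l+1}\}$ for all $l$, where $i_{m+1}=i_1$.*

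*Proof.* The conditions are open in $c$, so we may take $s$ in the interior. Use $m$ equally likely records, all with features $w$, and with unfair probabilities $q_1,\dots,q_m$. Draw $A$ from $s$ independently of the record. Every process in $\mathcal B$ gives a world with these data. The two rules give targets with equal rates that differ everywhere. ∎

**Lemma 2 (No Mirror Worlds ⇒ Flat Crossing).** *A model without mirror worlds satisfies Flat Crossing.*

*Proof.* Suppose that no $\ell$ satisfies (1) for $\theta=\Psi^{ij}_\beta(\tau,\cdot)$ and $\theta'=\Psi^{ij}_{\beta'}(\tau',\cdot)$. Let $S_\pm$ be the set of $s$ such that $\pm(\theta-\theta')(s,w)>0$ for some $w$. Both sets are open. Both are nonempty, since otherwise $\mathbf 1$ or $-\mathbf 1$ would satisfy (1).

No nonzero $\ell$ is nonnegative on $S_+$ and nonpositive on $S_-$. Indeed, such an $\ell$ cannot vanish on a nonempty open set, so it takes both signs on $\Delta^k$. By openness its signs on $S_\pm$ are then strict, which is (1). By compactness of the unit sphere, the same statement holds for some finite nonempty subsets $S^0_\pm\subseteq S_\pm$.

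Put $f_\varepsilon=\theta[\varepsilon]-\theta'[-\varepsilon]$. For all small $\varepsilon>0$, every $s\in S^0_\pm$ still has some $w$ with $\pm f_\varepsilon(s,w)>0$. We claim that
$$Z_\varepsilon=\{s: f_\varepsilon(s,w)=0\text{ for some }w\}$$
spans $\mathbb R^k$. Otherwise $Z_\varepsilon\subseteq\{\ell\cdot s=0\}$ for some $\ell\ne0$. The sets $C_\pm=\{(s,w):\pm\ell\cdot s>0\}$ are connected or empty, so $f_\varepsilon$ has a constant sign on each. Their union is dense and $f_\varepsilon$ takes both signs. After possibly negating $\ell$, we therefore have $\pm f_\varepsilon>0$ on $C_\pm$. Then $\ell$ is nonnegative on $S^0_+$ and nonpositive on $S^0_-$, a contradiction.

It follows that the convex hull of $Z_\varepsilon$ contains a rational interior point of $\Delta^k$. There are uncountably many $\varepsilon$, so two values $\varepsilon_1<\varepsilon_2$ share such a point $\pi$.

Build records $(l,c)$ as follows. Draw $l\in\{1,2\}$ uniformly. Draw $c=(s,w)$ from a finitely supported distribution on the zeros of $f_{\varepsilon_l}$ under which $s$ has mean $\pi$. Draw $A$ from $s$. Let $p_u$ be the point of the $ij$-edge with log-odds $\theta[\varepsilon_l](c)=\theta'[-\varepsilon_l](c)$.

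The fair log-odds are $\tau+\varepsilon_l$ under $\beta$ and $\tau'-\varepsilon_l$ under $\beta'$. Since $l$ is independent of $A$, both give worlds. The targets that give label $i$ to half of the population select $l=2$ in the first world and $l=1$ in the second. These are mirror worlds. ∎

In the other direction, Flat Crossing determines rankings.

**Lemma 3 (Flat Crossing ⇒ Same Ranking).** *Assume Flat Crossing, and take two worlds with the same data and with processes $\beta,\beta'$. Fix $i\neq j$ and condition on the event $\{p_{u,i}>0,\ p_{u,j}>0\}$, assumed to have positive probability. Let $T,T'$ be the fair log-odds of $i$ against $j$ in the two worlds, and suppose that*
$$\Psi^{ij}_\beta(T,c)=\Psi^{ij}_{\beta'}(T',c). \tag{2}$$
*If $\Pr(T=\tau)=0$, then $\{T>\tau\}$ is almost surely equal to $\{T'>\tau'\}$ or $\{T'\ge\tau'\}$ for some $\tau'\in[-\infty,\infty]$.*

*Proof.* In each world the conditioning event is determined by the fair probabilities. So $T$ and $T'$ remain independent of $A$, and $s$ is unchanged.

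Let $d=\mathbb 1\{T>\tau\}$, and assume $0<\mathbb Ed<1$, the other cases being trivial. Choose $\tau'\in\mathbb R$ and $\alpha\in[0,1]$ so that $d'=\mathbb 1\{T'>\tau'\}+\alpha\mathbb 1\{T'=\tau'\}$ has the same mean as $d$. Independence gives $\mathbb E[(d'-d)s]=0$.

Let $v$ be the common value in (2), and put $\theta=\Psi^{ij}_\beta(\tau,\cdot)$ and $\theta'=\Psi^{ij}_{\beta'}(\tau',\cdot)$. Almost surely, $d'>d$ implies $\theta'(c)\le v<\theta(c)$, and $d'<d$ implies $\theta(c)<v\le\theta'(c)$. With $\ell$ from (1), the variable $(d'-d)\,\ell\cdot s$ is thus positive wherever $d\ne d'$. Its mean is zero, so $d=d'$ almost surely. ∎

For a rich model, a profile is determined by its values on records whose group is evident.

**Lemma 4 (Vertex Values).** *Let $\mathcal B$ be rich and satisfy Flat Crossing, and fix $i\ne j$. The vertex values $b_a=\theta(e_a,w)$ of an $ij$-profile do not depend on $w$. Every $b\in\mathbb R^k$ arises from exactly one profile $\theta_b$, and $\theta_b(c)$ is continuous in $b$. The relation*
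$$b\succeq_s b'\iff\theta_b(s,w)\ge\theta_{b'}(s,w)$$
*does not depend on $w$. Writing $\succ_s$ and $\sim_s$ for its strict part and its ties, we have:*

1. *If $b_a\ge b'_a$ for all $a\in\operatorname{supp}s$, then $b\succeq_s b'$. If all these inequalities are strict, then $b\succ_s b'$.*
2. *The sets $\{s:b\succ_s b'\}$ and $\{s:b\succeq_s b'\}$ are convex, and the first is open.*

*Proof.* By richness, with $\omega=\mathbf 1$, every $b$ arises from a profile whose vertex values are constant in $w$.

If $\theta(s,w)>\theta'(s,w)$ and $\theta(s,w')\le\theta'(s,w')$, then the pair $\theta[-\varepsilon],\theta'$ violates (1) for small $\varepsilon>0$. So comparisons between profiles do not depend on $w$. Comparing with the profiles just found shows that all vertex values are constant in $w$.

Let $\theta,\theta'$ have vertex values with $b_a\ge b'_a$ on $\operatorname{supp}s$. For $\varepsilon>0$, the vector $\ell$ of the pair $\theta[\varepsilon],\theta'$ is positive on $\operatorname{supp}s$. Hence $\theta[\varepsilon](s,w)\ge\theta'(s,w)$, and we let $\varepsilon\to0$. If the inequalities are strict, apply this conclusion to $\theta[-\varepsilon]$ for small $\varepsilon$. This proves property 1 and shows that $b$ determines $\theta$. It also gives continuity, because $\theta_b[-\varepsilon]\le\theta_{b'}\le\theta_b[\varepsilon]$ for all $b'$ near $b$.

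Suppose that $b\succ b'$ at two points and $b\preceq b'$ at a point between them. For small $\varepsilon>0$, the vector $\ell$ of the pair $\theta_b[-\varepsilon],\theta_{b'}$ is positive at the two points and negative at the third, which is impossible. For the weak relation, use $\theta_b[\varepsilon]$ instead. Openness follows from continuity in $s$. ∎

The next lemma is the core of the argument. Flat Crossing supplies a separate hyperplane for each pair of profiles. With three groups, all these hyperplanes must come from one linear structure.

**Lemma 5 (Three Groups ⇒ Linearity).** *In the setting of Lemma 4, let $k\ge3$. There are strictly increasing functions $g_1,\dots,g_k:\mathbb R\to\mathbb R$ such that*
$$b\succeq_s b'\iff\sum_a s_a\,g_a(b_a)\ge\sum_a s_a\,g_a(b'_a).$$

*Proof.* For given $b,b'$, let $H=\{s:b\sim_s b'\}$. This set is convex by property 2.

*Step 1: a restriction on ties.* Suppose that $H$ has nonempty interior. We claim that no $b''$ has both of the following properties:

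- $b''_1$ lies strictly between $b_1$ and $b'_1$;
- $b''\succ b$ at one point of $H$, and $b''\prec b$ at another.

Given such a $b''$, the sets $P=\{s:b''\succ_s b\}$ and $P'=\{s:b''\succ_s b'\}$ agree on $H$. The interior of $H$ is dense in $H$ and strict preference is open. So $P$ and its complement each contain a nonempty open subset of $\operatorname{int}H$.

Both $P$ and its complement are convex. Hence there is a hyperplane $L$ such that, away from $L$, the set $P$ is one side of $L$. The same holds for $P'$ with a hyperplane $L'$. Since $L$ passes through $\operatorname{int}H$, where $P=P'$, the two hyperplanes and their sides coincide. Thus $P=P'$ away from $L$. But a neighborhood of $e_1$ is contained in one of $P,P'$ and is disjoint from the other. This contradiction proves the claim.

*Step 2: strict monotonicity.* Let $b=b'+\delta e_1$ with $\delta>0$. Then $H$ contains the face $\{s_1=0\}$. If it contained any other point, it would have nonempty interior. The vector $b''=b-\frac\delta2e_1+e_2-e_3$ would then contradict Step 1, at the points $e_2,e_3\in H$.

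The same argument applies to every coordinate. With property 1, it shows that $b\succ_s b'$ whenever $b\ge b'$ on $\operatorname{supp}s$ with at least one strict inequality there.

*Step 3: exact signs.* Suppose that $b-b'$ has entries of both signs, and take $\ell$ from (1). Relabel the groups so that $b_1>b'_1$ and $b_2<b'_2$. Then $\ell_1>0>\ell_2$. By exchanging $b$ with $b'$ and group 1 with group 2 if necessary, we may assume that $\ell_3\le0$.

By (1), $H$ contains the section $\{s:\ell\cdot s=0\}$. In particular, it contains a point $s$ with support $\{1,2\}$ and a point $s'$ with $3\in\operatorname{supp}s'\subseteq\{1,3\}$. By Step 2 and continuity, $b''=b+e_2-e_3-\delta e_1$ satisfies $b''\succ_s b$ and $b''\prec_{s'}b$ for small $\delta>0$. Step 1 now shows that $H$ has empty interior.

The section passes through the interior of the simplex and $H$ is convex, so $H$ equals the section. Therefore
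$$\operatorname{sign}(\theta_b-\theta_{b'})(s,w)=\operatorname{sign}(\ell\cdot s)\quad\text{for all }(s,w). \tag{3}$$
In particular, $\operatorname{sign}\ell_a=\operatorname{sign}(b_a-b'_a)$ for every $a$.

*Step 4: exchange rates.* An *$a$-interval* is a nondegenerate compact interval on the $a$-th coordinate axis. Let $I$ be an $a$-interval and $J$ an $a'$-interval, where $a\ne a'$. Choose $b,b'$ with $I=[b'_a,b_a]$ and $J=[b_{a'},b'_{a'}]$, and put $\rho(I,J)=\ell_a/|\ell_{a'}|$.

By (3), this is the ratio $s_{a'}/s_a$ at the unique tie with support $\{a,a'\}$. By property 1, it depends only on $I$ and $J$. Clearly $\rho(J,I)=1/\rho(I,J)$.

Let $I,J,K$ lie on distinct axes $a,a',a''$. Start from a vector whose coordinates on these axes are the three lower endpoints. Obtain $b^I,b^J,b^K$ by raising the corresponding coordinate to its upper endpoint. By (3), $b^I\sim_s b^J$ if and only if $s_{a'}=\rho(I,J)s_a$, and similarly for the other pairs. Choose an interior $s$ with $b^I\sim_s b^J\sim_s b^K$. Transitivity gives
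$$\rho(I,K)=\rho(I,J)\,\rho(J,K). \tag{4}$$

Fix a 2-interval $J_0$ and a 3-interval $K_0$. Put $\mu(I)=\rho(I,K_0)$ if $I$ is not a 3-interval, and put $\mu(K)=\rho(K,J_0)\mu(J_0)$ for every 3-interval $K$. Then
$$\rho(I,J)=\mu(I)/\mu(J)$$
for all intervals on distinct axes. If neither axis is 3, this follows from (4) through $K_0$. If one axis is 3 and the other is not 2, it follows through $J_0$. For axes 2 and 3, it then follows through any 1-interval.

Consequently, $\ell$ in (3) is a positive multiple of the vector with entries $\operatorname{sign}(b_a-b'_a)\,\mu(I_a)$. Here $I_a$ is the interval between $b_a$ and $b'_a$, and the entry is zero when they are equal.

*Step 5: additivity.* Take $y_0<y_1<y_2$ on axis 1, a 2-interval $J=[J^-,J^+]$ and a 3-interval $K=[K^-,K^+]$. Consider three vectors that agree beyond the third coordinate and begin with
$$(y_0,J^+,K^+),\qquad(y_1,J^-,K^+),\qquad(y_2,J^-,K^-).$$
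Choose an interior $s$ with $\mu([y_0,y_1])s_1=\mu(J)s_2$ and $\mu([y_1,y_2])s_1=\mu(K)s_3$. At $s$, the first vector ties with the second and the second with the third. So the first ties with the third, which means that $\mu([y_0,y_2])s_1=\mu(J)s_2+\mu(K)s_3$. Hence
$$\mu([y_0,y_2])=\mu([y_0,y_1])+\mu([y_1,y_2]).$$

The same holds on every axis. So on axis $a$ we have $\mu([y,y'])=g_a(y')-g_a(y)$ for a strictly increasing $g_a$. The lemma follows from (3) when $b-b'$ has entries of both signs, and from Step 2 and property 1 otherwise. ∎

With three or more labels, the different pairs of labels must also be consistent with each other.

**Lemma 6 (Three Labels ⇒ A Common Perception).** *Let $n\ge3$, and let $\mathcal B$ be rich and without mirror worlds. Every rule has vectors $\lambda_1,\dots,\lambda_n\in\mathbb R^k$, with $\lambda_n=0$, such that its $ij$-profile has vertex values $\lambda_i-\lambda_j$. There is a continuous $h:\Delta^k\to\Delta^k$ such that $b\mapsto h(s)\cdot b$ represents $\succeq_s$ for every pair of labels. If $k=2$, then $h_1$ is non-decreasing in $s_1$. If $k\ge3$, then $h_a(s)\propto\gamma_as_a$ for some constants $\gamma_a>0$.*

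*Proof.* By Lemma 2, Lemma 4 applies. Let $i,j,l$ be distinct labels. No two rules can satisfy
$$\theta^{ij}_R(c)<\theta^{ij}_{R'}(c),\qquad\theta^{jl}_R(c)<\theta^{jl}_{R'}(c),\qquad\theta^{li}_R(c)<\theta^{li}_{R'}(c), \tag{5}$$
since edge points between these thresholds would form a cycle as in Lemma 1.

At a vertex $e_a$, richness supplies rules whose three profile values are any numbers with sum zero. If the three values of some rule had a nonzero sum, we could choose these numbers all smaller or all larger, contradicting the impossibility of (5). So the sum is always zero. We may therefore take $\lambda_i$ to be the vertex values of $\theta^{in}_R$ for $i<n$.

Fix $s$, and mark the pair of labels by a superscript. For any $b,y$, richness supplies a rule with vertex values $b$, $y$ and $b+y$ on the pairs $ij$, $jl$ and $il$. As (5) is impossible,
$$b\prec^{ij}b'\ \text{ and }\ y\prec^{jl}y'\quad\Longrightarrow\quad b+y\preceq^{il}b'+y' .$$
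If $b\prec^{ij}b'$, apply this with $b'-2\varepsilon\mathbf 1$ in place of $b'$ and with $y'=y+\varepsilon\mathbf 1$, for small $\varepsilon>0$. This gives $b+y\prec^{il}b'+y$. If $b\preceq^{ij}b'$, apply the strict statement to $b'+\varepsilon\mathbf 1$ and let $\varepsilon\to0$. Together,
$$b\preceq^{ij}b'\iff b+y\preceq^{il}b'+y\qquad\text{for all }y.$$
Thus the orders for $ij$ and $il$ coincide and are translation invariant. Moreover, $b\preceq^{ji}b'\iff-b'\preceq^{ij}-b\iff b\preceq^{ij}b'$. So all pairs of labels give the same order.

By property 1 and continuity, each $b$ ties with $\varphi(b)\mathbf 1$ for exactly one real number $\varphi(b)$. The function $\varphi$ represents the order and is monotone. It is additive by translation invariance. Hence $\varphi(b)=h(s)\cdot b$ for some $h(s)\in\Delta^k$. We have $h(e_a)=e_a$, and $h$ is continuous because strict preference is open in $s$.

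If $k=2$, the set $\{s:h_1(s)>y\}$ is convex by property 2, and it contains $e_1$ for $y<1$. So $h_1$ is non-decreasing.

If $k\ge3$, apply Lemma 5. When $b_a>b'_a$ and $b_{a'}<b'_{a'}$, the unique tie with support $\{a,a'\}$ is at
$$\frac{s_{a'}}{s_a}=\frac{g_a(b_a)-g_a(b'_a)}{g_{a'}(b'_{a'})-g_{a'}(b_{a'})}. \tag{6}$$
Translating both vectors along axis $a$ changes neither the tie nor the denominator. So the increments of the monotone function $g_a$ are translation invariant, and $g_a$ is affine with some slope $\gamma_a>0$. The order is then represented by $\sum_a\gamma_as_ab_a$. ∎

It remains to pass from the edges to the whole label simplex.

**Lemma 7 (From Profiles to a Utility).** *Suppose that $\mathcal B$ has no mirror worlds and that $h$ is continuous. Suppose that every rule has vectors $\Lambda_i(R)$, Borel in $\omega$ for fixed $\beta$, such that with $\Lambda_{ij}=\Lambda_i-\Lambda_j$,*
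$$\theta^{ij}_R(c)\le\theta^{ij}_{R'}(c)\iff\Lambda_{ij}(R)\cdot h(s)\le\Lambda_{ij}(R')\cdot h(s) \tag{7}$$
*for all $R,R',c$ and $i\neq j$. Then $\mathcal B$ is priced by $h$.*

*Proof.* Let $z=(q,c)$. We first show that, for $i\neq j$,
$$i\in R(z),\ j\in R'(z)\quad\Longrightarrow\quad\theta^{ij}_R(c)\le\theta^{ij}_{R'}(c). \tag{8}$$
Suppose the inequality fails. Lower $\omega_i$ and $\omega'_j$ slightly, so that $R(z)=\{i\}$ and $R'(z)=\{j\}$ while it still fails. An edge point between the two thresholds receives $j$ from $R$ and $i$ from $R'$. This contradicts Lemma 1.

Fix $\beta^0\in\mathcal B$. Let $R^z=(\beta^0,\omega)$, where $\omega_i=(\beta^0)^{-1}(z)_i$ on $\operatorname{supp}q$ and $\omega_i=1$ elsewhere. Then $R^z(z)=\operatorname{supp}q$. Define $u_i(z)=\Lambda_i(R^z)\cdot h(s)$ on $\operatorname{supp}q$, and $u_i(z)=-\infty$ elsewhere. This is a Borel function.

Let $i\in R(z)$, so that $i\in\operatorname{supp}q$, and let $j\in\operatorname{supp}q\setminus\{i\}$. By (7) and (8) with $R'=R^z$,
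$$\Lambda_{ij}(R)\cdot h(s)\le u_i(z)-u_j(z).$$
So $i$ maximizes utility minus price. If $j\notin R(z)$, we can lower $\omega_j$ slightly and keep $i\in R(z)$. By (7) this strictly raises the left-hand side, so the original inequality was strict. Hence $j$ is not a maximizer. ∎

### 5.2 The Main Consequence

**Theorem 1.** *Let $k\ge3$ and $n\ge2$, and let $\mathcal B$ be rich. The following are equivalent:*

1. *$\mathcal B$ has no mirror worlds.*
2. *$\mathcal B$ is correctable.*
3. *The Pipeline Works for $\mathcal B$.*
4. *$\mathcal B$ is priced by predictability.*

*The implications $4\Rightarrow3\Rightarrow2\Rightarrow1$ hold for every model and every $k\ge2$.*

*Proof.* $(1\Rightarrow4)$ Flat Crossing holds by Lemma 2. If $n=2$, take $g_a$ from Lemma 5, and set $\Lambda_1(R)=(g_a(b_a))_a$ and $\Lambda_2(R)=0$, where $b$ is the vector of vertex values of $\theta^{12}_R$. If $n\ge3$, take $\lambda$ and $\gamma$ from Lemma 6, and set $\Lambda_i(R)=(\gamma_a\lambda_{ia})_a$. In both cases (7) holds with $h(s)=s$. Vertex values are continuous in $\omega$, so $\Lambda$ is Borel in $\omega$, and Lemma 7 applies.

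$(4\Rightarrow3)$ Let $d$ be the target of a rule $R$, and let $D$ be feasible. Since $D$ is blind,
$$\mathbb E[\mathbb 1\{D=i\}\,s_a]=\Pr(D=i,A=a)=r_i\pi_a,$$
and the same holds for $d$. So $D$ and $d$ have the same expected price, and
$$\mathbb E[u_D-u_d]=\mathbb E\big[(u_D-\Lambda_D(R)\cdot s)-(u_d-\Lambda_d(R)\cdot s)\big].$$
Almost surely, the integrand on the right is zero where $D=d$ and negative elsewhere.

$(3\Rightarrow2)$ The optimization problem depends only on the data and the rates.

$(2\Rightarrow1)$ This is immediate from the definitions. ∎

For binary labels, correctability has an exact criterion for every model, rich or not.

**Theorem 2.** *Let $n=2$ and $k\ge2$. A bias model is correctable if and only if it has no mirror worlds, and if and only if it satisfies Flat Crossing.*

*Proof.* By Lemma 2, it suffices to derive correctability from Flat Crossing. Take two worlds with the same data and targets with the same rates. The targets agree where $p_u\in\{0,1\}$. Elsewhere (2) holds, because both sides equal the log-odds of $p_u$. By Lemma 3, both targets then select an upper ray of values of $T'$. Two such events are nested and have equal probability, so they agree almost surely. ∎

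One case remains.

**Theorem 3.** *Let $k=2$ and $n\ge3$, and let $\mathcal B$ be rich. Then $\mathcal B$ is correctable if and only if it has no mirror worlds, and if and only if it is priced by some $h$ with $h_1$ non-decreasing in $s_1$.*

*Proof.* If there are no mirror worlds, Lemmas 6 and 7 with $\Lambda_i=\lambda_i$ give such a pricing. It remains to derive correctability from the pricing.

If $\theta^{ij}_R(c)>\theta^{ij}_{R'}(c)$, an edge point between the thresholds shows that $(\Lambda_{ij}(R)-\Lambda_{ij}(R'))\cdot h(s)>0$. The reverse inequality gives the reverse sign. This expression is continuous and monotone in $s_1$, so Flat Crossing holds.

Take two worlds with the same data and fair probabilities $p_f,p_f'$. We check (2) at a record where $q=p_u$ has $q_i,q_j>0$. Let $\bar q$ and $\bar q'$ be the edge points whose log-odds are the two sides of (2). The rule with process $\beta$ and weights equal to $p_f$ on its support ties $i$ with $j$ at both $(q,c)$ and $(\bar q,c)$. So $u_i-u_j$ takes the same value at these two points. Likewise it takes that value at $(\bar q',c)$. Every rule therefore gives the same answer at $\bar q$ and $\bar q'$, which forces $\bar q=\bar q'$.

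Apply Lemma 3, with the worlds exchanged, to every pair of labels and a countable dense set of thresholds that are not atoms. The two fair distributions have the same support, so it follows that $p'_f$ is almost surely a function of $p_f$.

Now let $d,d'$ be targets with the same rates, coming from rules $R,R'$. Put $\delta_i=\Lambda_i(R')-\Lambda_i(R)$. Suppose that $G=\{d=i,\ d'=j\}$ has positive probability, where $i\ne j$. On $G$, the pricing gives $(\delta_i-\delta_j)\cdot h(s)>0$, and the points $s$ satisfying this inequality form an interval. Since $G$ is determined by $p_f$, we have $\mathbb E[s\mid G]=\pi$. Hence $(\delta_i-\delta_j)\cdot h(\pi)>0$.

So $(\delta_d-\delta_{d'})\cdot h(\pi)$ is almost surely positive where $d\ne d'$. Its mean is zero because the rates are equal. Thus $d=d'$ almost surely. ∎

For binary labels the correctable biases can be written explicitly.

**Corollary 1.** *Let $n=2$ and $k\ge3$. A rich model is correctable if and only if there are strictly increasing functions $g_a$ on $(0,1)$, and a function $\Phi$ strictly increasing in its first argument, such that every $\beta\in\mathcal B$ satisfies*
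$$\beta(t,s,w)=\Phi\Big(\sum_a s_a\,g_a\big(\beta_a(t)\big),\ s,\ w\Big)\qquad(0<t<1)$$
*for some increasing homeomorphisms $\beta_1,\dots,\beta_k$ of $[0,1]$.*

*Proof.* Necessity is Lemmas 2, 4 and 5, rewritten in probabilities instead of log-odds, with $\beta_a(t)=\beta(t,e_a,w)$. Conversely, two profiles with fair thresholds $t,t'$ satisfy (1) with $\ell_a=g_a(\beta_a(t))-g_a(\beta'_a(t'))$, so Theorem 2 applies. ∎

We can now return to the recruiter. Let $h:\Delta^k\to\Delta^k$ be continuous with $h(e_a)=e_a$. A labeller who guesses group $a$ with probability $h_a(s)$, and then applies that group's monotonic bias, is described by
$$\mathcal B_h=\Big\{\,\beta(t,c)=\sum_a h_a(s)\beta_a(t)\ :\ \beta_a\text{ increasing homeomorphisms of }[0,1]\Big\}.$$
This model is rich. We call $h$ *Bayesian* if $h_a(s)=\gamma_as_a/(\gamma\cdot s)$ for some positive vector $\gamma$. This is Bayes' rule with a possibly mistaken prior.

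**Corollary 2.** *For $k\ge3$, the model $\mathcal B_h$ is correctable if and only if $h$ is Bayesian. For $k=2$, it is correctable if and only if $h_1$ is non-decreasing in $s_1$, but it is priced by predictability only if $h$ is Bayesian.*

*For $h(s)=s$ and any $k$, each target is the unique most accurate blind decision, on the biased labels, that has its rates in every group. No strictly larger model is correctable.*

*Proof.* On the probability scale, the profiles are $h(s)\cdot b$ with $b\in(0,1)^k$. If $h$ is Bayesian, a pricing by predictability is given by $u_1=(\gamma\cdot s)q$ and $u_2=0$ for $0<q<1$, with $\Lambda_1=(\gamma_ab_a)_a$ and $\Lambda_2=0$.

Conversely, assume a pricing by predictability. Evaluating one rule at the threshold of another shows that $h(s)\cdot(b-b')$ and $(\Lambda_{12}(R)-\Lambda_{12}(R'))\cdot s$ have the same sign. Taking $s=e_a$ gives $\Lambda_{12}(R)_a=g_a(b_a)$ for a strictly increasing $g_a$. Ties depend only on $b-b'$, so (6) shows that $g_a$ is affine, with some slope $\gamma_a>0$. Then $h(s)\cdot y$ and $\sum_a\gamma_as_ay_a$ have the same sign for all $y$, so $h$ is Bayesian. Theorem 1 now settles $k\ge3$.

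For $k=2$, a non-decreasing $h_1$ gives Flat Crossing. Conversely, by Lemma 4, Flat Crossing makes $\{h_1>y\}$ a convex set containing $e_1$ for every $0<y<1$. So $h_1$ is non-decreasing, and Theorem 2 applies.

For $h(s)=s$, a target selects the records with $p_u>b\cdot s$. At fixed rates, accuracy equals $2\,\mathbb E[\mathbb 1\{D=1\}p_u]$ plus a constant. The proof of $4\Rightarrow3$, with $u_1=q$ and $u_2=0$, gives the claim about accuracy. Finally, in any correctable model containing $\mathcal B_h$, Lemma 4 forces every profile to equal $b\cdot s$ on the probability scale. Each of its processes then belongs to $\mathcal B_h$. ∎

In particular, the hypothesis $k\ge3$ cannot be removed from Theorem 1. A recruiter who exaggerates the evidence, with $h_a\propto s_a^2$, can be corrected when there are two groups. With three groups, no algorithm can correct this recruiter on every population.

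### 5.3 Finite Samples

For $h(s)=s$, recovery does not require an estimate of $s$, $p_u$ or the bias. It also survives violations of the assumptions, so in this subsection we do not require the population to be a world.

Code labels and decisions by $\{0,1\}$. Let $\mathcal H$ be a countable class of blind classifiers with VC dimension $V$ that contains $d^*=\mathbb 1\{p_f>\tau\}$. Let $\kappa>0$, and let $\beta_a:[0,1]\to[0,1]$ be any functions with $\beta_a(t)-\beta_a(t')\ge\kappa(t-t')$ for $t\ge t'$. For a given rate $r\in[0,1]$, put
$$\nu_a(d)=\mathbb E\big[(d-r)\mathbb 1\{A=a\}\big],\qquad J(d)=\mathbb E[dY]-\sum_a\max\{\nu_a(d),0\},$$
$$\varepsilon=\mathbb E\Big|p_u-\sum_as_a\beta_a(p_f)\Big|+\sum_a|\nu_a(d^*)| .$$
The number $\varepsilon$ measures how far the bias model and the parity of $d^*$ are from holding exactly.

**Theorem 4.** *Let $\hat d$ maximize the empirical version of $J$ over $\mathcal H$, using $N$ independent samples of $(x,A,Y)$. With probability at least $1-\delta$,*
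$$\mathbb E\big[|\hat d-d^*|\,|p_f-\tau|\big]\le\frac1\kappa\left(\varepsilon+C_0\sqrt{\frac{V+k+\log(1/\delta)}{N}}\right),$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $b_a=\beta_a(\tau)\in[0,1]$ and $L(d)=\mathbb E[dY]-\sum_ab_a\nu_a(d)$. Then $J\le L$ and $L(d^*)\le J(d^*)+\sum_a|\nu_a(d^*)|$. For a blind $d$,
$$L(d^*)-L(d)=\mathbb E\big[(d^*-d)(p_u-b\cdot s)\big].$$
Pointwise, $(d^*-d)\sum_as_a(\beta_a(p_f)-b_a)\ge\kappa\,|d^*-d|\,|p_f-\tau|$. Combining these facts gives
$$\kappa\,\mathbb E\big[|d-d^*|\,|p_f-\tau|\big]\le\varepsilon+J(d^*)-J(d).$$

Next, $J(d)=\min_{G\subseteq[k]}\mathbb E[dY-(d-r)\mathbb 1\{A\in G\}]$, and the same identity holds empirically. By Sauer's lemma, the binary functions $dY$, $d\,\mathbb 1\{A\in G\}$ and $\mathbb 1\{A\in G\}$ form a class of VC dimension $V'=O(V+k)$.

For such a class, with probability at least $1-\delta$, all empirical means are within $O\big(\sqrt{(V'+\log(1/\delta))/N}\big)$ of their expectations. This is the VC law of large numbers [17, Section 8.3] combined with the bounded differences inequality. On this event, $J(d^*)-J(\hat d)$ is at most of the same order. ∎

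For $\tau=1/2$, the left-hand side is half the excess error on *fair* labels. The bound does not depend on how predictable the groups are.

## 6 Discussion

Favier and Calders point out that calling group-wise thresholds optimal already presupposes monotonic bias. Example 1 shows how much can depend on that presupposition. It also qualifies the criticism of blind methods in [12]. If the labeller had to infer the group from the record, the within-group reordering of a blind method can be exactly the reordering that the fair world requires. Adding the sensitive attribute as an input then improves accuracy on the biased labels and can destroy the recovery.

When the record reveals the group, $s(x)$ is always a vertex and every decision is blind. The optimum in Corollary 2 then reduces to group-wise thresholds, which is the monotonic case of [6].

The classification has limits. It assumes equal groups in the fair world, continuous invertible biases that preserve zeros, and targets without ties. It concerns guarantees that hold for every population, so knowledge of a particular population, or some fair labels, may allow more.

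Mirror worlds disagree on every decision, but their fair probabilities may be close to the threshold. For $\mathcal B_h$ this is no protection. That model is closed under increasing reparametrizations of the fair score, so the two fair scores in Lemma 2 can be moved arbitrarily close to $0$ and $1$ without changing the data.

## 7 Conclusions

Should fairness be based on how predictable the sensitive attribute is? In the setting studied here it has to be, because the unknown part of a rich correctable bias can depend on an individual's context only through that predictability. With three or more groups, a practitioner who adopts a rich bias model is in one of two situations.

- **The model is priced by predictability.** Blind optimization under demographic parity recovers the unbiased decision, however much the bias reorders people within groups.
- **The model is not priced by predictability.** Some data are then compatible with two unbiased decisions that disagree on everyone. No algorithm can tell them apart, and further information about the fair world is needed.
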